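# Are Persistent Neurons Really Hidden? Hard-Label Extraction from Rounding Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryptanalytic model extraction recovers a neuron of a ReLU network by observing it switch. Ito, Miura, and Todo pointed out that deep networks contain *persistent* neurons, which are (almost) always active. Their cross-layer extraction recovers the span of the persistent weight vectors, but not the individual vectors, signs, or biases. In exact arithmetic, these can be impossible to determine. The standard threat model, however, evaluates the network in floating-point arithmetic.

In this paper, we show that rounding exposes persistent neurons. It blurs the decision boundary, and the variance of the blur jumps whenever an intermediate value passes a power of two. We propose *rounding extraction*, which locates these jumps from hard labels. Within a single unbounded linear region, it recovers every active hidden neuron individually, including its sign, its bias, and its weights from the active neurons of the preceding layer. The proof covers deterministic fused multiply-add evaluation, assuming that the trailing bits of the parameters are random. For Gaussian networks whose depth is at most their width, the query complexity is polynomial. Additional precision is no defense, since the cost grows only quadratically with the number of bits.

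## 1 Introduction

The parameters of a trained neural network are valuable secrets, and recovering them from queries resembles key recovery for a block cipher. Carlini et al. [4] introduced a differential attack on ReLU networks, and Canales-Martínez et al. [2] made its sign recovery efficient. Later attacks [5, 3] work in the *hard-label setting*, where only the predicted class is returned. All of them obtain their information from points where a neuron changes state.

Ito, Miura, and Todo [12] identified a limit of this approach. In their experiments, some neurons switch with a probability that decreases exponentially with depth, and ignoring an always-active neuron corrupts the following layer. Their *cross-layer extraction* recovers the combined linear effect of these persistent neurons. It does not recover the neurons themselves, so the extracted model cannot tell where one of them would switch off.

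Subsequent work has not removed this limit. The end-to-end attack in [13] relies on cross-layer extraction for this case. Ayma et al. [1] attack quantized networks evaluated in low precision, but exclude neurons that never switch. Grillo and Montúfar [10] use always-active neurons to construct open sets of non-identifiable parameters.

The obstruction is that an active neuron is linear. In the threat model of [3, 12], this is not quite true, because the target uses high-precision *floating-point* arithmetic. The attacks above treat rounding as an error to be tolerated. We ask whether it reveals the neurons that never switch.

### 1.1 Our Contribution

**Are Persistent Neurons Really Hidden?** The spacing of floating-point numbers doubles at every power of two. When an intermediate value passes such a point, the variance of its rounding error quadruples. We show that this jump can be measured from labels near the decision boundary (Section 4). Unlike a switch, it is not a rare event: far along a ray, every nonconstant value passes a power of two about once per doubling of the input.

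We do not assume that rounding errors are random. We prove the required statistics for round-to-nearest arithmetic. The main difficulty is that the informative queries lie in a thin strip whose position depends on the same bits that generate the noise.

**Rounding Extraction: Recovering Neurons without a Switch.** The jumps determine each partial sum on a plane in the decision boundary, up to a signed power of two. Consecutive partial sums satisfy $s_k=s_{k-1}+w_kz_k$, so the weights can be read from linearly dependent triples. This recovers all hidden layers of the active subnetwork (Theorem 1). No earlier layer is inverted, and no separate sign recovery is needed.

With $t$-bit arithmetic, the attack makes $O(\Gamma^7t^2)$ queries, where $\Gamma$ compares the total noise with its weakest source. The precision it requires is logarithmic in a condition number. A lesson of [12] is that such parameters may hide an exponential dependence on depth. We therefore prove that the whole cost is polynomial for Gaussian networks of depth up to their width (Theorem 2).

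**Related Work.** Several ingredients are classical: the expansion of the output error in local rounding errors [14], the dependence of rounding noise on the exponent [16], and the near-uniformity of trailing digits [7]. Foerster [8] observed that floating-point arithmetic makes linear networks nonlinear. Schlögl et al. [15] used labels near the decision boundary to identify the executing hardware. Gongye et al. [9] recovered weights from the timing of floating-point operations, whereas we observe only labels. To our knowledge, the jumps in noise variance have not previously been used to recover parameters.

## 2 Preliminaries

**Definition 1 (ReLU network).** Let $z^{(0)}=x\in\mathbb R^{d_0}$ and
$$z^{(\ell)}=\max\{W^{(\ell)}z^{(\ell-1)}+b^{(\ell)},0\}\in\mathbb R^{d_\ell}\qquad(1\le \ell<L).$$
The logits are $f(x)=W^{(L)}z^{(L-1)}+b^{(L)}$. A neuron is *active* if its pre-activation is positive. We write $M$ for the number of parameters, and $f_\infty(x)=\lim_{\lambda\to\infty}f(\lambda x)/\lambda$ for the network with its biases removed.

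**Definition 2 (Floating-point evaluation).** Let $t$ be the number of fraction bits, $u=2^{-t}$, and $\mathrm{ulp}(y)=u\,2^{\lfloor\log_2|y|\rfloor}$. The map $\mathrm{fl}$ rounds $y$ to the nearest multiple of $\mathrm{ulp}(y)$, with ties to even and $\mathrm{fl}(0)=0$. There is no overflow or underflow. Each pre-activation and each logit is computed by fused multiply-add operations:
$$\hat s_0=b,\qquad \hat s_k=\mathrm{fl}(\hat s_{k-1}+w_k\hat z_k).$$
The oracle returns the class with the largest computed logit, breaking ties by class index.

**Definition 3 (Stored parameters).** Fix real *nominal* parameters and an integer $m\le t/2$. Each stored parameter has the sign, exponent, and first $t-m$ fraction bits of its nominal value. Its last $m$ bits are uniformly random, independently of all other parameters. We put $J=2^m$ and $\eta=Ju\le1/J$.

Thus, storage changes a parameter by a relative amount at most $\eta$. For centered Gaussian parameters, the resulting distribution is within total variation $O(M\eta)$ of ordinary truncation to $t$ bits. The stored network is fixed once, and its oracle is deterministic.

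**Adversarial Capabilities and Objectives.** As in [3, 12], the attacker knows the architecture and may choose inputs of any magnitude. The attacker also knows $t$ and $m$, and computes offline with real numbers. Every query is a floating-point vector. The objective is to recover parameters up to permutations and positive rescalings of neurons.

We use the following form of the Erdős–Turán–Koksma inequality [6, Theorem 1.21]. For points $x_0,\dots,x_{J-1}\in(\mathbb R/\mathbb Z)^2$ and an integer $H\ge1$, the fraction of points in any axis-parallel box differs from its area by
$$O\Big(\frac1H+\sum_{k\in\mathbb Z^2,\ 0<\|k\|_\infty\le H}\Big|\frac1J\sum_j e^{2\pi i\,k\cdot x_j}\Big|\Big).\tag{1}$$

## 3 Persistent Neurons in Exact Arithmetic

Let $\mathcal P$ be the persistent neurons of layer $\ell$. Cross-layer extraction [12] uses a switching neuron $k$ of the next layer to recover, up to scale, the combination $\sum_{j\in\mathcal P}w^{(\ell+1)}_{k,j}w_j^{(\ell)}$ of their weight vectors. Several such combinations give the span.

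If these neurons are active on every input, exact queries cannot determine them individually. One may increase the bias of a neuron in $\mathcal P$ and compensate in the next layer's biases. One may also add a positive multiple of one such neuron to another and compensate in the outgoing weights. Neither operation changes $f$. Both operations change the intermediate values, however, and hence the places where those values pass powers of two.

## 4 Rounding Noise Is Measurable from Hard Labels

We first describe the rays along which the attacker moves. We then determine the distribution of the noise near them and show how to estimate its variance.

### 4.1 Gates and Exponent Points

Fix $p,q,c\in\mathbb R^{d_0}$ and let $\nu=q-p$. A *crossing* is a point $a=p+\phi\nu$, with $\phi\in[0,1]$, at which two logits of $f_\infty$ attain the maximum. Everything in the next two definitions refers to nominal parameters and exact arithmetic.

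Freeze the activation pattern of $f_\infty$ at $a$, and use it to evaluate $f$. Every intermediate value $v$ becomes an affine function of $x$, whose linear part we denote by $v^\circ$. Name the two logits $y_+$ and $y_-$ so that $F=y_+-y_-$ satisfies $D:=F^\circ(\nu)\ge0$.

**Definition 4 (Units and gates).** A *unit* is an input coordinate or the output of an active hidden neuron. If $z_1,z_2,\dots$ are the units feeding neuron $j$, in order, put
$$s_{j,k}=b_j+\sum_{i\le k}w_{j,i}z_i.$$
The *gates* are the input coordinates and the sums $s_{j,k}$ with $k\ge1$. A gate is *live* if it is an input coordinate or belongs to an active hidden neuron, to $y_+$, or to $y_-$. As the only exception, the last gate of $y_+$ is not called live.

An inactive neuron contributes an exact zero to the next layer, so it causes no rounding there. The *slope* of a gate is $\alpha_v=v^\circ(a)$, and its *gain* is $g_v=\partial F/\partial v$. The *visibility ratio* of the crossing is
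$$\frac{\sum_{v\text{ live}}|g_v\alpha_v|}{\min_{v\text{ live}}|g_v\alpha_v|}.$$
It is invariant under positive rescaling of neurons, and it is at least the number of live gates.

Suppose $D>0$. For $\mu\in\{0,1\}$, define $\tau_\mu$ by $F(\mu c+\tau_\mu\nu)=0$. Then $F$ vanishes on the two parallel rays $\lambda a+\mu c+\tau_\mu\nu$. On ray $\mu$, a gate has the form $\alpha_v\lambda+\beta_{v,\mu}$. Its *trace* is
$$[v]=(\alpha_v,\beta_{v,0},\beta_{v,1}).$$
Traces are defined in the same way for all affine functions. In particular, $[1]=(0,1,1)$. An *exponent point* on ray $\mu$ is a value of $\lambda$ at which $|\alpha_v\lambda+\beta_{v,\mu}|$ is a power of two for some live gate $v$.

**Definition 5 (Regular crossing).** For $\kappa\ge M$, a crossing is *$\kappa$-regular* if every hidden layer has an active neuron and the following conditions hold.

- **(R1)** The parameters and the coordinates of $p$ have absolute values in $[1/\kappa,\kappa]$. The coordinates of $q$ and $c$, and the derivative of any gate with respect to another, have absolute values at most $\kappa$.
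- **(R2)** We have $D\ge1/\kappa$, and $|\alpha_v|\ge1/\kappa$ for every gate. Every other logit of $f_\infty(a)$ is at least $1/\kappa$ below the maximum.
- **(R3)** For distinct live gates, $\log_2|\alpha_v/\alpha_{v'}|$ is at distance at least $1/\kappa$ from $\mathbb Z$.
- **(R4)** Let $j$ be an active hidden neuron and $0\le k<i$. Let $v$ be a live gate in a later layer, or a live gate $s_{j',k'}$ in the same layer with $k'>k$. Then
$$|\det([s_{j,k}],[z_i],[v])|\ge1/\kappa,$$
except for the forced dependencies, in which $i=k+1$, $v=s_{j',k+1}$, and either $j'=j$ or $k=0$.

Section 6 shows that these conditions are generic. Until then, we fix a $\kappa$-regular crossing with visibility ratio at most $\Gamma\le\kappa$. We write $O^*(Y)$ for a quantity of magnitude at most $\kappa^{O(1)}Y$, and $\Omega^*(Y)$ for one of magnitude at least $\kappa^{-O(1)}Y$. All exponents are absolute constants.

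Let $K$ be a fixed power of $\kappa$ bounding all of $|v^\circ(\nu)|$, $|v^\circ(c)|$, $|v(0)|$, $|\tau_\mu|$, and $|\beta_{v,\mu}/\alpha_v|$. For a target accuracy $\delta\in(0,1/2)$, set
$$R=100\kappa K^2,\qquad \vartheta=\frac1{30\kappa K},\qquad h=\delta\kappa^{-C_1},\qquad \rho=h\delta\kappa^{-C_2},$$
and assume $J\ge(\kappa/\delta)^C$. The constants $C_1,C_2,C$ are chosen sufficiently large, in this order.

The attacker randomizes the trailing bits of $p$ once, as in Definition 3, obtaining $\tilde p$. The query $(\lambda,\mu,\tau)$ is the input $\mathrm{fl}(\lambda\tilde p+\mu c+\tau\nu)$. Thus, an input gate has the same form as any other gate: it has its own random weight $\tilde p_i$, which multiplies $\lambda$. All queries will satisfy
$$R-1\le\lambda\le11R+1,\qquad |\tau-\phi\lambda|\le3\vartheta\lambda.\tag{2}$$

**Lemma 1.** *For all trailing bits and all queries satisfying (2), the oracle uses the frozen activation pattern and returns $+$ or $-$. Every gate, before and after rounding, is within $O^*(\eta)$ of its nominal value.*

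*Let $e_v$ be the rounding error at $v$, and let $y_+^{\rm pre}$ be the computed value of $y_+$ before its last rounding. Then*
$$y_+^{\rm pre}-\hat y_-=\tilde D\,\big(\tau-\tau^*_\mu(\lambda)\big)+\sum_{v\text{ live}}\tilde g_ve_v,\tag{3}$$
*where $\tau_\mu^*$ is affine. The numbers $\tilde D$, $\tilde g_v$, and the two coefficients of $\tau_\mu^*$ are within $O^*(\eta)$ of $D$, $g_v$, and those of $\phi\lambda+\tau_\mu$, respectively.*

*Proof.* The nominal value of $v$ is
$$\lambda\alpha_v+(\tau-\phi\lambda)v^\circ(\nu)+\mu v^\circ(c)+v(0),$$
which is within $\lambda/(5\kappa)$ of $\lambda\alpha_v$. By (R2), all pre-activations have their frozen signs and the other logits lose, with margins greater than one.

With the pattern frozen, the gates solve a triangular system $\mathbf v=\mathbf A\mathbf v+\mathbf b$. By (R1), the entries of $(\mathbf I-\mathbf A)^{-1}$ are at most $\kappa$ in magnitude. Storage and rounding change the entries of $\mathbf A$ and $\mathbf b$ by $O^*(\eta)$, since a rounding multiplies one row by $1+O(u)$. The Neumann series bounds the changes in the inverse and in the solution by $O^*(\eta)$. By induction over the layers, the oracle therefore follows the frozen pattern.

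Finally, regard the errors $e_v$ as additive inputs to the system with stored parameters. Linearity gives (3), whose first term is the exact logit difference with stored parameters. ∎

### 4.2 Distribution of the Noise

Fix $\mu$. A point $\lambda_0\in[R,11R]$ is *quiet* if no exponent point lies within $2\rho$ of it. Define
$$U_v=\mathrm{ulp}(\alpha_v\lambda_0+\beta_{v,\mu}),\qquad S=\sum_{v\text{ live}}\frac{|g_v|U_v}{2D},\qquad V=\sum_{v\text{ live}}\frac{g_v^2U_v^2}{12D^2}.\tag{4}$$
We compare the actual noise $\xi$ with an ideal noise $\Xi$:
$$\xi=\frac1D\sum_{v\text{ live}}g_ve_v,\qquad \Xi=\frac1D\sum_{v\text{ live}}g_vU_v\zeta_v,$$
where the $\zeta_v$ are independent and uniform on $[-1/2,1/2]$. The ideal noise has variance $V$ and magnitude at most $S=O^*(u)$. The last gate of $y_-$ has gain $-1$, so $S=\Omega^*(u)$ and $\Xi$ has density $O^*(1/u)$. Let $\Psi$ be its distribution function.

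The *line* $(A,B)$ consists of the queries with $\tau=A+B(\lambda-\lambda_0)$ and $|\lambda-\lambda_0|\le\rho$. Let $(A^*,B^*)$ be the line $\tau=\tau_\mu^*(\lambda)$. We use two squares in the $(A,B)$-plane:

- $\mathcal N$ is centered at $(A^*,B^*)$ and has side $\kappa^{O(1)}u$, large enough to contain the lines used in Section 4.3.
- $\mathcal Q$ is centered at $(\phi\lambda_0+\tau_\mu,\phi)$ and has side $O^*(\eta)$, large enough to contain $\mathcal N$ for all trailing bits.

Let $\lambda_0$ be quiet. On a line in $\mathcal Q$, each live gate is within $O^*(\eta)$ of a number whose magnitude is at least $\rho/\kappa$ away from every power of two. It is therefore rounded with spacing $U_v$.

The last gate of $y_+$ has the same trace as $y_-$, and hence the same spacing $U$. Apart from equality, the label is determined by comparing (3) with $U/2$ or $-U/2$, according to which class wins ties. Consequently,
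$$\text{the label is }+\iff \tau-\tau_\mu^*(\lambda)+\xi+O^*(\eta u)>o,\tag{5}$$
where $o$ is a constant with $|o|\le S$.

For fixed trailing bits, let $\Psi_{A,B}$ be the distribution function of $\xi$ at a uniform point of the line $(A,B)$. Put $\Delta(A,B)=\sup_y|\Psi_{A,B}(y)-\Psi(y)|$.

**Lemma 2.** *At a quiet point, with expectation over the trailing bits,*
$$\mathbb E\int_{\mathcal N}\Delta(A,B)\,dA\,dB=O^*\big(u^2J^{-1/18}/\rho\big).$$

*Proof.* We first treat a fixed line in $\mathcal Q$. We then account for the dependence of $\mathcal N$ on the trailing bits.

*(1) One gate at two queries.* Reveal the bits of all biases, followed by the bits of the live gates' weights in evaluation order. Suppose gate $v$ multiplies $z$ by $w$, where $z=\lambda$ for an input gate. Given the earlier bits, its unrounded value divided by $U_v$ has the form $\omega+j\gamma$. Here $j$ is uniform in $\{0,\dots,J-1\}$, and
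$$\gamma=\operatorname{sgn}(w)\,\mathrm{ulp}(w)\,\hat z/U_v.$$
Replacing $\hat z$ by its nominal value on the ray gives a deterministic affine function $\gamma_v(\lambda)$ of slope $\Omega^*(1)$. Lemma 1 gives $\gamma=\gamma_v(\lambda)+O^*(1/J)$.

Let $H=\lceil J^{1/6}\rceil$. Call $(\lambda,\lambda')$ *resonant* if $k\gamma_v(\lambda)+k'\gamma_v(\lambda')$ is within $2J^{-1/2}$ of an integer for some live $v$ and some nonzero $(k,k')\in[-H,H]^2\cap\mathbb Z^2$. A uniform point of an interval of length $l$ is within $\varepsilon$ of an integer with probability at most $2\varepsilon(1+1/l)$. Thus, independent uniform $\lambda,\lambda'$ are resonant with probability
$$O^*(H^2J^{-1/2}/\rho)=O^*(J^{-1/6}/\rho).$$

Fix a nonresonant pair. The actual numbers $k\gamma+k'\gamma'$ are at distance at least $J^{-1/2}$ from $\mathbb Z$. For the points $(\omega+j\gamma,\omega'+j\gamma')$, each normalized sum in (1) is therefore a geometric sum of magnitude at most $J^{-1/2}$. The bound in (1) becomes $O(J^{-1/6})$.

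Intervals of rounding errors correspond to arcs modulo one, and ties lie in boxes of area zero. Hence, given the earlier bits, the two errors at $v$ fall in any product of intervals with the ideal probability, up to $O(J^{-1/6})$.

*(2) All gates on a fixed line.* Replace these pairs of errors by independent ideal pairs, starting from the last gate. At each replacement, condition on the earlier bits and on the ideal terms already inserted. The event $\{\xi\le y,\ \xi'\le y'\}$ is then a product of intervals for the current pair. Summing over the gates and including the resonant pairs gives
$$\Pr[\xi\le y,\ \xi'\le y']=\Psi(y)\Psi(y')+O^*(J^{-1/6}/\rho).$$
Taking $y'=y$ and $y'=\infty$ yields $\mathbb E(\Psi_{A,B}(y)-\Psi(y))^2=O^*(J^{-1/6}/\rho)$.

Let $N=\lceil J^{1/18}\rceil$. By monotonicity, $\Delta(A,B)$ is at most $1/N$ plus the largest error at the $N$-quantiles of $\Psi$. Therefore,
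$$\mathbb E\,\Delta(A,B)\le \frac1N+O^*\Big(\sqrt{NJ^{-1/6}/\rho}\Big)=O^*(J^{-1/18}/\rho).\tag{6}$$

*(3) Lines that follow the boundary.* We identify two random variables that move the boundary without changing $\Delta$. The first is the weight $w^*$ of the last gate of $y_+$, which occurs in no live gate.

For the second, let $b^*$ be the bias of $y_+$. Choose a power of two $J_0\ge1$ with $J_0=O^*(1)$ and $J_0\,\mathrm{ulp}(b^*)\ge2\max_vU_v$. Write the trailing bits of $b^*$ as $j_0+J_0j_1$, where $0\le j_0<J_0$. Changing $j_1$ shifts every partial sum of $y_+$ by the same even multiple of its spacing. It therefore changes no rounding error, including at ties.

Fix $(A,B)\in\mathcal Q$, and condition on everything except $w^*$ and $j_1$. This fixes $\Delta(A,B)$. If $(A,B)\in\mathcal N$, then the first term of (3) has both slope $O^*(u)$ along this line and value $O^*(u)$ at $\lambda_0$.

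The slope does not depend on $b^*$. By (R2), each increment of $w^*$ changes it by the same amount $\Omega^*(u)$. The first requirement thus has probability $O^*(1/J)$. Given $w^*$, each increment of $j_1$ changes the value by the same amount $\Omega^*(u)$, so the second requirement has probability $O^*(J_0/J)=O^*(1/J)$.

The conditional probability that $(A,B)\in\mathcal N$ is therefore $O^*(J^{-2})$. Multiplying by (6) and integrating over $\mathcal Q$, whose area is $O^*(J^2u^2)$, proves the lemma. ∎

We call a quiet point *good* if $\int_{\mathcal N}\Delta\le\rho u^2$. By Markov's inequality, a quiet point fails to be good with probability $O^*(J^{-1/18}\rho^{-2})$.

### 4.3 Estimating the Variance

Suppose the attacker knows $\phi'$ with $|\phi'-\phi|\le\vartheta$. The queries $\tau=(\phi'\pm2\vartheta)\lambda$ satisfy (2) and have labels $\pm$. By (3), bisection between them finds $\tau^*_\mu(\lambda)$ within $O^*(u)$ using $O(t)$ queries. Doing this at $\lambda=R$ and $2R$ gives an estimate $\hat B=B^*+O^*(u)$. It also gives $\phi$ and $\tau_\mu$ within $O^*(\eta)$.

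**Lemma 3.** *Let $\epsilon=10^{-7}\Gamma^{-3}$. At a good point, given $T$ with $5S\le T=O^*(u)$, the attacker can estimate $V$ within $\epsilon T^2$ using $O(\Gamma^6t)$ queries, with failure probability at most $2^{-t}$.*

*Proof.* By (5), bisection at $\lambda_0$ gives $\hat A$ with $|\hat A-A^*|\le3S$. Draw $r,r'$ independently and uniformly from $[-T,T]$, and query a uniform point of the line $(\hat A+r,\hat B+r')$. Let $Y$ indicate the label $+$.

On this line, $\tau-\tau^*_\mu(\lambda)=r+\hat A-A^*+O^*(\rho u)$. Put $X=o+A^*-\hat A-\Xi$. Then $|X|\le5S\le T$ and $\operatorname{Var}X=V$. By (5) and the density bound for $\Xi$,
$$\Pr[Y=1\mid r,r']=\Pr[X<r]+O\big(\Delta(\hat A+r,\hat B+r')\big)+O^*(\rho).$$
At a good point, the average error over $r,r'$ is $O^*(\rho)$. Integrating over $r$ gives
$$\mathbb EY=\frac{T-\mathbb EX}{2T}+O^*(\rho),\qquad \mathbb E[rY]=\frac{T^2-\mathbb EX^2}{4T}+O^*(\rho T).$$
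Consequently,
$$V=T^2-4T\,\mathbb E[rY]-T^2(1-2\mathbb EY)^2+O^*(\rho T^2).$$
The last term is at most $\epsilon T^2/2$ by the choice of $C_2$. By Hoeffding's inequality, $O(\epsilon^{-2}t)$ independent queries estimate the two expectations accurately enough. ∎

## 5 Rounding Extraction for Persistent Neurons

We now turn the variance estimates into parameters.

**Theorem 1 (Extraction from one linear region).** *There is an absolute constant $C$ with the following property. Let $a=p+\phi\nu$ be a $\kappa$-regular crossing with visibility ratio at most $\Gamma\le\kappa$. Let $0<\delta<1/2$, and suppose*
$$C\log_2(\kappa/\delta)\le m\le t/2.$$
*Given $p,q,c,\kappa,\Gamma,\delta$, and $\phi$ within $\kappa^{-C}$, rounding extraction uses $O(\Gamma^7t^2)$ hard-label queries and $\mathrm{poly}(\Gamma,t)$ arithmetic operations. All queries have the same activation pattern.*

*With probability at least $1-\delta$, it recovers the bias of every active hidden neuron and its weights from all units of the preceding layer. The relative error is at most $\delta$, up to permutations of neurons and rescalings by factors $2^e$, $e\in\mathbb Z$.*

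Before proving the theorem, we comment on its assumptions. The nominal network is arbitrary, and may be trained. The probability is only over the trailing bits and the attacker's coins. Regularity affects the required precision logarithmically, while $\Gamma$ controls the number of samples. No switching probability appears. Since the rescaling factors are positive, the conclusion includes all signs.

### 5.1 Recovering the Active Subnetwork

*Proof of Theorem 1.*

*Step 1: Choose a grid.* Take a grid of mesh $h$ in $[R,11R]$ with a uniformly random shift. Each live gate has $O(1)$ exponent points in or near this interval. Thus, some grid point on one of the rays fails to be quiet with probability $O(\Gamma\rho/h)\le\delta/3$. Some quiet grid point fails to be good with probability $O^*(J^{-1/18}\rho^{-2}/h)\le\delta/3$.

Neither event depends on the supplied approximation of $\phi$. From now on, assume that all grid points are good, so they may be visited adaptively.

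*Step 2: Find the scale of the noise.* On $[R,11R]$, the magnitude of each gate increases and lies between $R|\alpha_v|/2$ and $12R|\alpha_v|$. Hence $S$ and $V$ are nondecreasing. For each ray, let $S_1,V_1$ be their values at the last grid point. Since there are at most $\Gamma$ live gates, (4) gives
$$3V_1\le S_1^2\le3\Gamma V_1.$$

Start with $T=\kappa^{O(1)}u\ge5S_1$. Apply Lemma 3, and halve $T$ as long as the estimate of $V_1$ is at most $T^2/(1000\Gamma)$. Whenever we halve, $V_1\le T^2/(500\Gamma)$, so $S_1\le T/12$. The condition $T\ge5S_1$ is therefore preserved. The procedure stops after $O(\log\kappa)$ rounds, with $V_1\ge T^2/(2000\Gamma)$.

*Step 3: Locate the exponent points.* Throughout the interval, $uR|\alpha_v|/4\le U_v\le12uR|\alpha_v|$. By the definition of the visibility ratio, $|g_v|U_v/D\ge S_1/(24\Gamma)$. When $U_v$ doubles, $V$ increases by
$$\frac{g_v^2U_v^2}{4D^2}\ge\frac{V_1}{768\Gamma^2}\ge6\epsilon T^2.$$
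Thus, two grid points enclose an exponent point exactly when their variance estimates differ by more than $3\epsilon T^2$.

Recursive bisection locates all exponent points between the first and last grid points within $h$. It uses $O(\Gamma\log(R/h))=O(\Gamma t)$ estimates. This gives the stated query bound, and all estimates are correct except with probability $O(\Gamma t2^{-t})\le\delta/3$.

*Step 4: Recover the traces.* The exponent points of $v$ on ray $\mu$ are
$$\frac{2^e}{|\alpha_v|}-\frac{\beta_{v,\mu}}{\alpha_v}.$$
Each located point is within $2K$ of the corresponding number $2^e/|\alpha_v|$. By (R3), these numbers are separated by at least $R/(4\kappa)\ge25K$.

For each located point $\lambda_1\in[2R,5R]$ on ray $0$, let $\lambda_2$ be the located point on that ray nearest to $2\lambda_1$. Let $\lambda_1'$ be the located point on ray $1$ nearest to $\lambda_1$. The separation shows that all three belong to the same gate. Discard any $\lambda_1$ that is the $\lambda_2$ of another triple. Exactly one triple remains for each live gate.

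With $l=\lambda_2-\lambda_1$, we have
$$\frac1l\,(1,\ l-\lambda_1,\ l-\lambda_1')=\sigma_v[v]+O^*(h),\qquad \sigma_v=\operatorname{sgn}(\alpha_v)2^{-e}.$$
Both $\sigma_v$ and $1/\sigma_v$ are $O^*(1)$. The output of an active neuron has positive slope, so its factor $\sigma_v$ is positive.

*Step 5: Recover the parameters.* The traces of the input coordinates are known from $\phi,\tau_0,\tau_1$. Identify their entries in the list using (R3), remove them, and use the known traces with factor $1$.

Suppose the units of one layer have been identified and all gates up to that layer removed. To recover the next hidden layer, start with the single current vector $[1]$. In each round, compute the determinant of every triple consisting of a current vector, an unused unit, and a remaining gate.

By (R4), these determinants are $\Omega^*(1)$ except at the forced dependencies, where they are $O^*(h)$. The choice of $C_1$ separates the two cases. The first round identifies $z_1$ and the first gate of every active neuron. Round $k+1$ identifies $z_{k+1}$ and pairs each $s_{j,k}$ with $s_{j,k+1}$. After each round, the newly identified gates leave the list and become the current vectors. When all units have been used, the current vectors are the units of the new layer.

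For each match, solve for the two coefficients in
$$\sigma_v[v]=\frac{\sigma_v}{\sigma_s}\big(\sigma_s[s]\big)+\frac{\sigma_vw}{\sigma_z}\big(\sigma_z[z]\big).$$
In the first round, the first term is instead $\sigma_vb\,[1]$. Applying (R4) with a gate of $y_-$ shows that $\|[s]\times[z]\|=\Omega^*(1)$. Both coefficients are $\Omega^*(1)$ and $O^*(1)$, so they are obtained with relative error $O^*(h)$.

Substitute these relations along the chain of neuron $j$, whose output has factor $\sigma_j>0$. We obtain $\sigma_jb_j$ and all numbers $\sigma_jw_{j,k}/\sigma_{z_k}$. These are the parameters of the positively rescaled network. Each is a product of at most $M$ computed coefficients, so its relative error is $O^*(h)\le\delta$. ∎

### 5.2 Combining Several Crossings

One crossing does not reveal weights from inactive neurons. Different crossings can be combined because rescaling by $2^e$ preserves the significand of the bias.

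**Corollary 1.** *Suppose that, within each hidden layer, the numbers $\log_2|b_j|$ are more than $10\delta$ apart modulo one. Successful runs of Theorem 1 can be merged into one partial network. It contains, with relative error $O(\delta)$, every hidden-layer weight whose two endpoints are units at a common crossing.*

*Proof.* Two estimates of $\log_2|b_j|$ agree within $4\delta$ modulo one. Estimates for different neurons differ by more than $6\delta$. This matches neurons across runs. Normalizing every neuron to $|b_j|=1$ makes the scales agree. ∎

For independent crossings, $\pi^{-1}\ln(M/\delta)$ runs cover all pairs that are jointly active with probability at least $\pi$, except with probability $\delta$. For an always-active neuron, a weight is covered as soon as the unit feeding it is active. The cost is therefore governed by *activation* probabilities rather than switching probabilities, and persistent neurons are the most favorable case.

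## 6 Rounding Extraction Is Polynomial at Large Depth

In this section, $d_0\ge3$. We call the segment $[p,q]$ *nondegenerate* if each of its points activates at least three neurons in every hidden layer of $f_\infty$. Let $\mathrm{gap}(\psi)$ be the difference between the two largest logits of $f_\infty(p+\psi\nu)$.

### 6.1 Regularity Is Generic

**Lemma 4.** *Let the parameters and the coordinates of $p,q,c$ be independent Gaussians, with means in $[-B,B]$ and standard deviations in $[1/B,B]$, where $B\ge2$. For $0<\varepsilon<1/2$, there is $\kappa$ with $\log\kappa\le M^{O(1)}\log(B/\varepsilon)$ such that the following holds with probability at least $1-\varepsilon$.*

*If the segment is nondegenerate and has a crossing, then it has at most $\kappa$ crossings. All are $\kappa$-regular, with visibility ratio at most $\kappa$. Moreover, $\mathrm{gap}(0),\mathrm{gap}(1)\ge1/\kappa$, and $\mathrm{gap}(\psi)\ge|\psi-\phi|/\kappa$, where $\phi$ is the crossing parameter nearest to $\psi$.*

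*Proof.* Fix two classes and a pattern with at least three active neurons per hidden layer. The slopes, gains, and traces are rational functions of the variables. We first show that the required quantities do not vanish identically.

*(1) Reduction to linear independence.* For generic parameters, the linear parts of any three distinct units are independent. This follows by induction in evaluation order, since each hidden unit combines, with new weights, linear forms spanning a space of dimension at least three. Hence the constant $1$ and any three units are independent. In particular, the parameters of either logit move $F$ in a space of dimension at least four.

Generically $F(0)\ne0$. As $p,q,c$ vary, $a$ ranges over $\ker F^\circ$, and the two points $\mu c+\tau_\mu\nu$ range independently over $\{F=0\}$. Thus, a linear form vanishes identically at $a$ only if it is a multiple of $F^\circ$. Likewise, three traces are identically dependent only if the functions are dependent modulo $F$.

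*(2) Slopes.* Consider the forms $v^\circ$ other than $y_+^\circ$, the differences between a third logit and $y_-^\circ$, and the forms $v^\circ\pm2^ev'^\circ$ for distinct live gates. Each is nonzero, because its latest gate has a weight of its own or it involves only distinct input coordinates. None involves $w^*$, whereas the direction of $F^\circ$ varies with $w^*$. Hence none is generically a multiple of $F^\circ$.

The slope of $y_+$ equals that of $y_-$. The number $D$ and the gains of live gates are nonempty signed sums of distinct monomials, so they are also nonzero.

*(3) Determinants.* A triple $s=s_{j,k}$, $z=z_i$, $v$ in (R4) involves at most one of the two logits. By (1), $F$ is generically outside its span. The functions $s,z$ are independent, so it remains to show that $v\notin\mathrm{span}(s,z)$. There are three cases.

- If $k=0$, the span is $\mathrm{span}(1,z)$. Outside the forced dependencies, $v$ contains a unit other than $z$ with a weight of its own.
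- If $k\ge1$ and $v$ belongs to another neuron, its bias occurs in neither $s$ nor $z$. Also $1\notin\mathrm{span}(s,z)$, since $1,z,z_k$ are independent and $w_{j,k}$ is generic.
- If $k\ge1$ and $v$ belongs to neuron $j$, then $v-s$ contains a unit $z'\ne z$ with a weight of its own. The generic bias of $s$ gives $s\notin\mathrm{span}(z,z')$, and hence $z'\notin\mathrm{span}(s,z)$.

In each case, varying one parameter moves $v$ out of the span.

*(4) Quantitative bounds.* A nonzero integer polynomial $P$ of degree at most $d$, in independent variables with densities at most $B$, satisfies
$$\Pr[|P|<\zeta^d]\le2dB\zeta\qquad(0<\zeta\le1).\tag{7}$$
To see this, factor $P$ in one variable, exclude distance less than $\zeta$ from each root, and apply induction to the leading coefficient.

Range over all patterns and pairs of classes. Include the values of logit differences at $\psi=0,1$ and at isolated zeros of pre-activations or of other logit differences. Apart from (R3), all quantities are ratios of $2^{M^{O(1)}}$ integer polynomials, with degrees $M^{O(1)}$ and absolute coefficient sums $2^{M^{O(1)}}$.

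Gaussian tails bound these polynomials from above. Equation (7) and a union bound give lower bounds for all those that are not identically zero. Both bounds have logarithms of magnitude $M^{O(1)}\log(B/\varepsilon)$. The same bound then limits the relevant exponents $e\ge0$ in (R3), and a second application of (7) handles $\alpha_v\pm2^e\alpha_{v'}$.

Finally, the gap is affine between consecutive points in the above list of zeros and endpoints. It vanishes on no interval, since $D\ne0$, and it is generically positive at $0$ and $1$. The lower bound on its nonzero values at these points gives the asserted gap bounds. The length of the list bounds the number of crossings. ∎

### 6.2 Gaussian Networks

Lemma 4 bounds the required precision. To bound the number of queries, we need a much stronger estimate for the visibility ratio.

**Theorem 2.** *Let all hidden layers have width $n$, with $2\le L\le n$ and $2\le d_L\le n$. Let the weights of layer $\ell$ be $\mathcal N(0,2/d_{\ell-1})$, and let the biases and the coordinates of $p,q,c$ be standard Gaussians, all independent. Let $0<\varepsilon<1/2$, $t\ge M^{C'}\log(1/\varepsilon)$, and $m=\lfloor t/2\rfloor$, where $C'$ is an absolute constant.*

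*Except with probability $\varepsilon+O(e^{-n/20})$, the following holds. If $f_\infty$ assigns different labels to $p$ and $q$, then $(M/\varepsilon)^{O(1)}t^2$ hard-label queries find a crossing and recover its active hidden neurons as in Theorem 1, with relative error $2^{-\Omega(t)}$.*

Two differently labeled inputs are also the starting point of [3, 12]. The failure probability $\varepsilon$ can be any inverse polynomial.

*Proof.* Parts (1)–(3) concern $f_\infty$. Rescaling a layer changes neither crossings nor visibility ratios, so we give all weights variance $2/n$. We may assume that $n$ is large. Write $z^{(\ell)}(\psi)$ for the activations along the segment, and $k_\ell$ for the number of active neurons. At a fixed $\psi$, $k_\ell$ is $\mathrm{Bin}(n,1/2)$ whenever the preceding layer is nonzero.

*(1) Counting exceptional zeros.* Let $\omega_\ell$ be the speed of $z^{(\ell)}/\|z^{(\ell)}\|$, and let $E_\ell$ be the event $k_1,\dots,k_\ell\ge3$. The input has coordinate variance at least $1/2$, and the part of $\nu$ independent of it has variance at most $2$. Thus, $\mathbb E\omega_0^2\le4(d_0-1)/(d_0-2)\le8$.

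Split the velocity into radial and orthogonal parts, as in the length calculations of [11]. Given the preceding layers and $k_\ell=k$, the ratio $\omega_\ell^2/\omega_{\ell-1}^2$ is a quotient of independent variables $\chi^2_{k-1}/\chi^2_k$. For $k\ge3$, its mean is $1+1/(k-2)\le1+4/(k+1)$. Since $\mathbb E[1/(k_\ell+1)]\le2/n$,
$$\mathbb E[\omega_\ell^2\mathbf 1_{E_\ell}]\le8(1+8/n)^\ell=O(1).$$

Let $w$ be an isotropic Gaussian vector independent of these layers. Let $\Pr_\psi$ denote the law in which $w$ is projected orthogonally to $z^{(\ell)}(\psi)$. For any event $\mathcal B(\psi)$,
$$\mathbb E\,\#\{\psi:\ E_\ell,\ w\cdot z^{(\ell)}(\psi)=0,\ \mathcal B(\psi)\}=O\Big(\sup_\psi\Pr\nolimits_\psi[E_\ell\cap\mathcal B(\psi)]^{1/2}\Big).\tag{8}$$
Indeed, each linear piece of the path lies in a plane through the origin. Polar coordinates in that plane give Rice's formula: the left side equals
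$$\frac1{\sqrt{2\pi}}\int_0^1\mathbb E_\psi\big[\omega_\ell\,|Z|\,\mathbf 1_{E_\ell\cap\mathcal B(\psi)}\big]\,d\psi,$$
where $Z$ is the standardized component of $w$ along the tangent of the normalized path. Cauchy–Schwarz gives (8).

*(2) Nondegeneracy.* Consider the first layer that has at most two active neurons somewhere on the segment. This happens either at $\psi=0$, or at a zero of one neuron where at most two of the others are active. At a fixed point, the condition on the number of active neurons has probability $O(n^22^{-n})$. Applying (8) to each neuron bounds the total probability by $O(n^32^{-n/2})$.

*(3) Visibility.* Fix two classes, and let $w$ be the difference of their weight rows. We work under $\Pr_\psi$, so the hidden layers retain their original distribution. Except with probability $ne^{-n/8}$, all $k_\ell\ge n/4$.

Let $g^{(\ell)}$ contain the gains of the units of layer $\ell$, with zeros at inactive neurons. By homogeneity, $g^{(\ell)}\cdot z^{(\ell)}=0$. Conditioning on all pre-activations fixes $W^{(\ell+1)}$ only in the direction $z^{(\ell)}$. That fixed part contributes nothing to $g^{(\ell)}$, because $g^{(\ell+1)}\cdot z^{(\ell+1)}=0$.

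Therefore, given also the later layers, $g^{(\ell)}$ is a centered Gaussian with covariance
$$\frac2n\|g^{(\ell+1)}\|^2\Big(\Pi_\ell-\frac{z^{(\ell)}z^{(\ell)\top}}{\|z^{(\ell)}\|^2}\Big).\tag{9}$$
Here $\Pi_\ell$ projects onto the units of layer $\ell$. For $\ell=L-1$, the formula holds with $\|g^{(L)}\|^2=2$.

Across a hidden layer, the squared forward norm is thus multiplied by $(2/n)\chi^2_{k_\ell}$, and the squared backward norm by $(2/n)\chi^2_{k_\ell-1}$. Restricted to $k_\ell\ge n/4$, each factor and its reciprocal has expectation at most $1+O(1/n)$. This follows from $\mathbb E[1/\chi_k^2]=1/(k-2)$ and $\mathbb E[1/(k_\ell+1)]\le2/n$. Products over at most $n$ layers consequently have bounded expectation, as do their reciprocals.

Call a number *moderate* if both its magnitude and its reciprocal are at most $(M/\varepsilon')^{O(1)}$. By Markov's inequality, the forward and backward norms of all hidden layers are moderate except with probability $\varepsilon'$. Gaussian tail and density bounds then show the following in turn, with total additional failure probability $O(\varepsilon')$.

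- All input coordinates and pre-activations are moderate, since their conditional standard deviations are moderate.
- All slopes are moderate. A partial sum has conditional standard deviation at least $z_1/\sqrt n$, where $z_1$ is its first unit in magnitude. For the two logits, condition on $w$ and use the independent sum of their rows.
- All gains are moderate. In (9), the diagonal entry of the projection at one unit is at least $z_i^2/\|z^{(\ell)}\|^2$ for any other unit $i$. A partial sum has the gain of its neuron, and the logits have gains $\pm1$.

The visibility ratio is therefore at most $(M/\varepsilon')^{O(1)}$, except with $\Pr_\psi$-probability $O(\varepsilon'+ne^{-n/8})$. Apply (8) and sum over the pairs of classes, taking $\varepsilon'$ to be a small constant times $\varepsilon^2/n^4$. All crossings then have visibility ratio at most $\Gamma=(M/\varepsilon)^{O(1)}$, except with probability $\varepsilon/3+O(e^{-n/20})$.

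*(4) Finding a crossing.* Apply Lemma 4 with failure probability $\varepsilon/3$, and enlarge $\kappa$ to at least $\Gamma$. Bisect the inputs $\mathrm{fl}(2^t(p+\psi\nu))$ for $t$ steps. Since ReLU is 1-Lipschitz, their computed logits divided by $2^t$ are within $\kappa^{O(L)}2^{-t/2}$ of those of $f_\infty$.

The endpoint labels are therefore correct, and bisection ends where the gap is at most $\kappa^{O(L)}2^{-t/2}$. By Lemma 4 and the choice of $C'$, this is within $\kappa^{-C}$ of a crossing parameter.

Apply Theorem 1 with $\delta=2^{-t/(4C)}$. The selected crossing may depend on the trailing bits, so we take a union bound over the events of Step 1 for all crossings. The remaining failure probability is at most $\kappa\delta\le\varepsilon/3$. ∎

### 6.3 Discussion

**Dead Neurons.** The attack sees only neurons that are active on an unbounded part of the decision boundary. Almost dead neurons remain expensive, and Corollary 1 does not claim complete extraction of every network.

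**The Arithmetic.** We analyzed sequential fused multiply-add evaluation with nonzero biases and unrestricted inputs. Other summation orders would require a different Step 5. Coarsely quantized weights do not satisfy Definition 3.

**Practical Cost.** Theorem 1 requires only $O(\log(\kappa/\delta))$ bits, but for Gaussian networks we proved only a polynomial bound on $\log\kappa$. The exponents are large, and we report no experiments. In particular, we do not claim a practical attack on float32 or float64 models.

## 7 Conclusion

In this paper, we asked whether persistent neurons are hidden from a hard-label attacker. In exact arithmetic, they can be changed without changing the function. Under floating-point evaluation, their partial sums leave measurable jumps in the noise around the decision boundary. Rounding extraction uses these jumps to recover their individual weights, signs, and biases without observing a switch, at polynomial cost even in deep Gaussian networks. It remains open how cheaply this leakage can be exploited at standard precisions, and whether an inexpensive evaluation method can remove it.
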